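# Optimal knots for univariate spline estimators: the exact risk relative to the smoothing spline

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how many knots a regression or penalized spline needs in order to replace a smoothing spline, and where they have to lie. The design is an arbitrary finite set on the line, the errors are uncorrelated, the penalty has order $q$, and risk is measured at the design points. Place $K$ knots at the zeros of the $(K+1)$th Demmler-Reinsch function, with eigenvalue $\mu_{K+1}$. Then, for every regression function and every fixed smoothing parameter $\lambda>0$, the penalized natural spline of degree $2q-1$ has at most $\{1+1/(\lambda\mu_{K+1})\}^2$ times the risk of the smoothing spline. No estimator with values in a fixed $K$-dimensional space guarantees a smaller factor. Any fixed-knot spline estimator of degree $p$ that guarantees this factor needs, in every interval, as many knots as there are zeros, less at most $p+2q+1$. For sufficiently regular designs with a continuous positive limiting density $g$, the optimal knots have density proportional to $g^{1/(2q)}$.

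*Key words and phrases:* Demmler-Reinsch basis; Knot placement; Low-rank smoothers; Penalized splines; Total positivity.

## 1 Introduction

A smoothing spline has one knot for each design point (Wahba, 1990). Regression and penalized splines use far fewer, in the expectation that little accuracy is lost. Their users have to choose the number and the position of the knots. Eilers and Marx (1996) work with equidistant knots and Ruppert et al. (2003) with design quantiles. Wand and Ormerod (2008) point out that either rule fails for some designs and regression functions. Wood (2003) avoids knots by truncating an eigenbasis, and Bach (2026) shows that the truncated Demmler-Reinsch basis gives a best low-rank approximation of the smoother matrix. These eigenbases give up the local support of B-splines.

The statistical theory of knots is mostly asymptotic. Agarwal and Studden (1980) optimized the knot density of a regression spline for a known regression function. Claeskens et al. (2009), Xiao (2019) and Huang and Su (2021) found how fast the number $K$ of quasi-uniform knots has to grow to give optimal rates under regular designs. For periodic equidistant data, Schwarz and Krivobokova (2012) computed the Demmler-Reinsch basis explicitly. They showed that the single number $k_q=\lambda^{1/(2q)}\pi K$ governs the passage from regression to smoothing splines.

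Two other lines of work are closely related. In kernel ridge regression, Bach (2013) and El Alaoui and Mahoney (2015) compared the risks of low-rank and full estimators for an arbitrary regression function. Their knots are random, and the number that suffices is a multiple of a degrees-of-freedom quantity times a logarithm. In approximation theory, Melkman and Micchelli (1978) discovered that splines with knots at the zeros of an eigenfunction attain the Kolmogorov widths of Sobolev classes. Floater and Sande (2017) and Sande et al. (2019) developed this further.

Here we apply the idea of Melkman and Micchelli to the empirical Demmler-Reinsch basis and solve a statistical problem exactly. An estimator is judged by the largest ratio, over all regression functions, of its risk to the risk of the smoothing spline. For every univariate design and sample size, we find the minimum of this ratio over all estimators with values in a fixed $K$-dimensional space. A spline of degree $2q-1$ attains it, with knots that depend neither on the responses nor on $\lambda$. By this criterion an eigenbasis has no advantage over well-placed knots. We also show that the optimal knots are determined up to a bounded shift of their indices. In the periodic model the minimal ratio is $(1+k_q^{-2q})^2$ up to an explicit discretization factor, which gives $k_q$ an exact meaning.

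Section 2 sets up the problem and Section 3 constructs the knots. Their optimality is stated in Section 4, and Section 5 describes their location. Section 6 treats periodic, additive and generalized models, and Section 7 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Preliminaries and notations

Fix design points $x_1<\dots<x_N$, weights $w_i>0$ with sum one, and an integer $1\le q<N$. We observe

$$y_i=f(x_i)+\epsilon_i,\qquad \mathrm E(\epsilon_i)=0,\qquad \mathrm E(\epsilon_i\epsilon_j)=\frac{\sigma^2\delta_{ij}}{Nw_i},\qquad \sigma>0. \tag{1}$$

The usual model has $w_i=1/N$, and general weights cover averaged replicates. Nothing is assumed about $f$.

Write $\langle u,v\rangle=\sum_i w_iu(x_i)v(x_i)$ and $\|u\|^2=\langle u,u\rangle$. In such expressions a function is identified with its vector of values in $\mathbb R^N$. The risk of an estimator $\widetilde f$ is $\mathrm R(\widetilde f,f)=\mathrm E\|\widetilde f-f\|^2$.

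Let $J(u,v)=\int_{\mathbb R}u^{(q)}v^{(q)}$ and $J(u)=J(u,u)$. Let $\mathcal H$ consist of the functions with locally absolutely continuous $(q-1)$th derivative and finite $J$. Let $\mathcal P$ be the polynomials of degree less than $q$.

For knots $\tau=\{\tau_1<\dots<\tau_K\}$ with $K\ge q$, the natural spline space $S(\tau)$ consists of the $C^{2q-2}$ splines of degree $2q-1$ that have degree less than $q$ outside $[\tau_1,\tau_K]$. Arbitrary values on $\tau$ have a unique interpolant in $S(\tau)$. Integration by parts gives

$$J(s,v)=\sum_{j=1}^K c_j(s)\,v(\tau_j),\qquad s\in S(\tau),\ v\in\mathcal H, \tag{2}$$

where $(-1)^qc_j(s)$ is the jump of $s^{(2q-1)}$ at $\tau_j$.

The spline estimator $\widehat f_{\lambda,\tau}=H_{\lambda,\tau}y$ solves

$$\min_{s\in S(\tau)}\ \|y-s\|^2+\lambda J(s). \tag{3}$$

For $\lambda=0$ this is a regression spline, whose fitted values are always unique. If $\tau$ is the whole design and $\lambda>0$, it is the smoothing spline, denoted $\widehat f_\lambda=H_\lambda y$. We measure the cost of replacing $\widehat f_\lambda$ with $\widetilde f$ by the relative risk

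$$\rho(\widetilde f,\lambda)=\sup_f\frac{\mathrm R(\widetilde f,f)}{\mathrm R(\widehat f_\lambda,f)}. \tag{4}$$

The basis of Demmler and Reinsch (1975) consists of natural splines $\phi_1,\dots,\phi_N$ with knots at the design points, such that

$$\langle\phi_i,\phi_j\rangle=\delta_{ij},\qquad J(\phi_i,\phi_j)=\mu_i\delta_{ij},\qquad 0=\mu_1=\dots=\mu_q<\mu_{q+1}\le\dots\le\mu_N.$$

Thus $H_\lambda\phi_j=\phi_j/(1+\lambda\mu_j)$. By (2), every $v\in\mathcal H$ satisfies

$$J(\phi_j,v)=\mu_j\langle\phi_j,v\rangle,\qquad J(v)\ge\sum_j\mu_j\langle\phi_j,v\rangle^2. \tag{5}$$

## 3 Zeros of the Demmler-Reinsch basis

Unless stated otherwise, $q\le K<N$ and $\kappa=1/\mu_{K+1}$. The first lemma is a form of the oscillation theorem of Demmler and Reinsch.

**Lemma 1** *The positive eigenvalues $\mu_j$ are simple. The function $\phi_{K+1}$ has exactly $K$ real zeros. They lie in $(x_1,x_N)$, and $\phi_{K+1}$ changes sign at each of them.*

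Denote this set of zeros by $\tau^*=\tau^*(K)$, and let $\tau^*(N)$ be the design itself. The next lemma is the counterpart, for a discrete design, of the inequality of Melkman and Micchelli (1978). Its proof follows their positivity argument.

**Lemma 2** *If $v\in\mathcal H$ vanishes on $\tau^*$, then $\|v\|^2\le\kappa J(v)$.*

To pass from interpolation to smoothing, let $Q$ be the orthogonal projector of $\mathbb R^N$ onto $\mathcal P^\perp$. Choose $J$-orthonormal functions $\psi_l$ that span $S(\tau)$ together with $\mathcal P$. Define nonnegative operators on $\mathcal P^\perp$ by

$$C_\tau z=\sum_l\langle z,\psi_l\rangle Q\psi_l,\qquad Cz=\sum_{j>q}\mu_j^{-1}\langle z,\phi_j\rangle\phi_j.$$

Inequalities between operators refer to their quadratic forms.

**Lemma 3** *For $\lambda>0$,*

$$I-H_{\lambda,\tau}=\lambda(\lambda+C_\tau)^{-1}Q,\qquad I-H_\lambda=\lambda(\lambda+C)^{-1}Q. \tag{6}$$

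*Moreover, $0\le C-C_{\tau^*}\le\kappa I$.*

**Remarks**

1. The knots $\tau^*$ depend only on the weighted design, on $q$ and on $K$.

2. They are obtained from one eigenvector of the banded problem (11) in the Appendix. For fixed $q$, a step of inverse iteration for that problem costs $O(N)$ operations.

## 4 Risk of spline estimators with optimal knots

The main result is the following.

**Theorem 1** *Let model (1) hold, $q\le K<N$ and $\lambda>0$. For every $\lambda'$ with $\max(\lambda-\kappa,0)\le\lambda'\le\lambda$,*

$$\rho(\widehat f_{\lambda',\tau^*},\lambda)=\left(1+\frac1{\lambda\mu_{K+1}}\right)^2=\min_{\widetilde f}\rho(\widetilde f,\lambda). \tag{7}$$

*The minimum is over all estimators, linear or not, whose fitted values lie in a nonrandom linear space of dimension at most $K$.*

**Remarks**

1. The competitors include splines of any degree with any penalty, truncated eigenbases, and all linear smoothers of rank $K$. Their space may depend on $\lambda$, whereas $\tau^*$ is optimal for all $\lambda$ at once.

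2. Given any $\lambda'\ge0$, take $\lambda=\lambda'+\kappa$. The ratio (7) is then at most $4$. Hence every regression or penalized spline with knots $\tau^*$ is controlled by one smoothing spline. The quantity $(\lambda'+\kappa)^{1/(2q)}$ plays the role, for an arbitrary design, of the common bandwidth of Schwarz and Krivobokova (2012).

Theorem 1 also determines the number of knots. Let $\mathrm{df}(\lambda)=\operatorname{tr}H_\lambda$.

**Corollary 1** *Let model (1) hold, $\lambda>0$ and $\varepsilon>0$. The smallest dimension of a nonrandom linear space that carries an estimator with $\rho(\widetilde f,\lambda)\le(1+\varepsilon)^2$ is*

$$K_\varepsilon=\#\{j:\lambda\mu_j<1/\varepsilon\}\le(1+1/\varepsilon)\,\mathrm{df}(\lambda).$$

*The penalized spline with parameter $\lambda$ and knots $\tau^*(K_\varepsilon)$ is such an estimator. For $\varepsilon=1$, so is the regression spline with these knots. Consequently, for every $f$,*

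$$\min_{q\le K\le N}\mathrm R(\widehat f_{0,\tau^*(K)},f)\le4\inf_{\lambda>0}\mathrm R(\widehat f_\lambda,f).$$

Dhillon et al. (2013) obtained the factor $4$ for regression on principal components. Corollary 1 obtains it with ordinary regression splines. The same knots are also optimal for reproducing the smoothing spline fit itself.

**Theorem 2** *Let $q\le K<N$ and $\lambda>0$. For every $y\in\mathbb R^N$,*

$$\|H_{\lambda,\tau^*}y-H_\lambda y\|\le\frac1{\lambda\mu_{K+1}}\|y-H_\lambda y\|. \tag{8}$$

*No map $\Psi\circ\Phi$, with $\Phi:\mathbb R^N\to\mathbb R^K$ continuous and $\Psi:\mathbb R^K\to\mathbb R^N$ arbitrary, satisfies (8) with a smaller constant. In the operator norm,*

$$\|H_\lambda-H_{\lambda,\tau^*}\|=\frac1{1+\lambda\mu_{K+1}}=\min_{\operatorname{rank}L\le K}\|H_\lambda-L\|. \tag{9}$$

Inequality (8) is deterministic, so it remains true when $\lambda$ is chosen from the data. By (9), $K$ knots match the truncated basis of Bach (2026) in the operator norm. Given Lemma 3, the upper bound in (9) can also be deduced from the inequality of Ando (1988) for operator monotone functions.

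## 5 Location of the optimal knots

Optimal knots need not be unique: for $K=q$, all knot sets give the space $\mathcal P$. However, $\tau^*$ is minimal in every interval up to an additive constant, whatever the design.

**Theorem 3** *Let model (1) hold and $q\le K<N$. Let $\widetilde f$ be any estimator with values in the splines of degree $p$ with nonrandom knots $t_1\le\dots\le t_L$, listed with multiplicity. Suppose that, for some $\lambda>0$,*

$$\rho(\widetilde f,\lambda)\le\{1+1/(\lambda\mu_{K+1})\}^2. \tag{10}$$

*Then every open interval $B$ satisfies*

$$\#\{j:t_j\in B\}\ge\#(\tau^*\cap B)-(p+2q+1).$$

*If $L=K$, then $\big|\#\{j:t_j<x\}-\#\{j:\tau_j^*<x\}\big|\le p+q+1$ for all $x$.*

For regular designs the optimal knots have an explicit limit. Let $F_N=\sum_iw_i\delta_{x_i}$ be the design measure.

**Theorem 4** *Let the designs lie in $[0,1]$, let $g$ be a continuous positive density on $[0,1]$, and put $\gamma=\int_0^1g^{1/(2q)}$. Suppose that $K=K_N\to\infty$ and*

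$$\delta_N=K\sup_B\Big|F_N(B)-\int_Bg\Big|\to0,$$

*where $B$ runs over the subintervals of $[0,1]$ of length at most $1/K$. Then:*

*(a) $\mu_{K+1}=(\pi K/\gamma)^{2q}\{1+o(1)\}$, and the empirical distribution of $\tau^*$ converges weakly to the law with density $g^{1/(2q)}/\gamma$.*

*(b) Let estimators as in Theorem 3 have a fixed degree and satisfy (10). If the empirical distribution of their $L_N$ knots converges weakly to a continuous positive density $h$ on $[0,1]$, then*

$$\liminf_{N\to\infty}\frac{L_N}{K}\ge\max_{x\in[0,1]}\frac{g(x)^{1/(2q)}}{\gamma\,h(x)}.$$

**Remarks**

1. The design condition holds, for example, if the distribution functions of $F_N$ and $g$ differ uniformly by $o(1/K)$.

2. The bound in (b) is $(\max g)^{1/(2q)}/\gamma$ for equidistant knots and $(\min g)^{1/(2q)-1}/\gamma$ for quantile knots. Both exceed one unless $g$ is constant.

3. Take $q=2$ and $g(x)\propto e^{-4x}$. To give the guarantee of $K$ optimal knots, one asymptotically needs at least $1.58K$ equidistant knots or $7.79K$ quantile knots.

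## 6 Periodic, additive and generalized models

In the setting of Schwarz and Krivobokova (2012), the splines are periodic, $J$ is an integral over one period, $x_i=i/N$ and $w_i=1/N$. Risk is still measured at the design points.

**Corollary 2** *In the periodic model, let $K$ be even and $M=N/K\ge2$ an integer. For $\lambda>0$, the penalized spline of degree $2q-1$ with parameter $\lambda$ and knots $j/K$ has relative risk*

$$\Big\{1+k_q^{-2q}\sum_{l\in\mathbb Z}(1+2lM)^{-2q}\Big\}^2,\qquad k_q=\lambda^{1/(2q)}\pi K.$$

*No estimator with values in a nonrandom $K$-dimensional space has a smaller one.*

Next, let each observation have $d$ covariates, and fit $s_1+\dots+s_d$ with penalty $\sum_l\lambda_lJ(s_l)$, where $\lambda_l>0$. The $l$th covariate defines a univariate design, in which tied values are merged and their weights added. Suppose that it has more than $K_l\ge q$ distinct values. Let $\tau^{(l)}$ be its $K_l$ optimal knots and $\mu^{(l)}$ its $(K_l+1)$th eigenvalue.

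**Corollary 3** *Let the errors be as in (1). For every joint design and every mean vector, the additive penalized spline with knots $\tau^{(1)},\dots,\tau^{(d)}$ has at most*

$$\Big\{1+\sum_{l=1}^d\frac1{\lambda_l\mu^{(l)}}\Big\}^2$$

*times the risk of the additive smoothing spline with the same parameters.*

Finally, return to one covariate and replace $\|y-s\|^2$ in (3) by $\sum_iw_i\ell_i\{s(x_i)\}$. Assume that each $\ell_i'/2$ is nondecreasing and has Lipschitz constant at most one. After rescaling, this covers logistic and Huber regression. The residuals of a fit $s$ are $r_i=-\ell_i'\{s(x_i)\}/2$.

**Corollary 4** *Let $\lambda>0$, and suppose that minimizers exist both with knots at all design points and with knots $\tau^*$. Their residuals $r$ and $r^*$ satisfy $\|r^*-r\|\le\|r\|/(\lambda\mu_{K+1})$.*

## 7 Conclusion

For the relative risk (4), the univariate knot problem has an exact solution. One Demmler-Reinsch eigenvalue gives the unavoidable cost of using $K$ basis functions. The zeros of the corresponding eigenfunction give natural splines of degree $2q-1$ that incur no more than this cost.

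The criterion is a worst case over $f$, and for a particular $f$ other knots can do better. The risk statements concern fixed smoothing parameters and the design points, and the additive bound is not claimed to be optimal. Exact results for prediction away from the design, for other degrees and for knots chosen from the responses are not obtained here.

## A Proofs

### Proof of Lemma 1

The first part adapts the argument of Demmler and Reinsch (1975) to weights; see also Huang et al. (2026) for the cubic case.

For a vector, let $Z^-$ count its sign changes with zeros deleted. Let $Z^+$ be the largest count obtainable by giving signs to the zeros. We use two classical groups of facts.

- An oscillation matrix is a nonsingular totally nonnegative matrix whose entries next to the diagonal are positive. Its eigenvalues are positive and simple, and the eigenvector of the $r$th largest has $Z^-=Z^+=r-1$. Its product with a nonsingular totally nonnegative matrix is again an oscillation matrix (Gantmacher and Krein, 2002).
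- B-splines form a totally nonnegative system. Hence their Gram matrix is totally nonnegative, and a spline has no more sign changes than its B-spline coefficients (Schumaker, 1981).

Let $\Delta$ be the $(N-q)\times N$ matrix of $q$th divided differences. It is a product of $q$ first-difference matrices and positive diagonal matrices. We have $(\Delta v)_i=\int v^{(q)}B_i$ for suitably normalized B-splines $B_i$ of degree $q-1$. Let $G$ be their Gram matrix, $W=\operatorname{diag}(w_i)$ and $A=\Delta W^{-1}\Delta^T$.

Put $\phi=\phi_{K+1}$ and $\mu=\mu_{K+1}$, and write $\phi^{(q)}=\sum_ib_iB_i$. Then $\Delta\phi=Gb$, while (5) gives $\Delta^Tb=\mu W\phi$. Therefore

$$Ab=\mu Gb. \tag{11}$$

The same holds for each $\phi_j$ with $j>q$, so the eigenvalues of (11) are $\mu_{q+1},\dots,\mu_N$.

Let $\Sigma=\operatorname{diag}\{(-1)^i\}$. The factorization of $\Delta$ shows that $\Sigma A\Sigma$ is an oscillation matrix. The matrix $\Sigma G^{-1}\Sigma$ is totally nonnegative, by the formula for the minors of an inverse. Thus $\Sigma G^{-1}A\Sigma$ and $\Sigma AG^{-1}\Sigma$ are oscillation matrices, with eigenvectors $\Sigma b$ and $\Sigma Gb$. It follows that the positive eigenvalues are simple, and that both $b$ and $Gb$ have $Z^-=Z^+=K-q$.

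A first-difference matrix lowers $Z^+$ by at most one. Its transpose raises $Z^-$ of a nonzero vector by at least one. The values of $\phi$ at the design points therefore satisfy

$$K=Z^-(b)+q\le Z^-(\phi)\le Z^+(\phi)\le Z^+(Gb)+q=K.$$

So $\phi$ has at least $K$ sign changes in $(x_1,x_N)$. Equality of $Z^-$ and $Z^+$ excludes a zero at $x_1$, at $x_N$, or at two consecutive design points. In particular, $\phi$ vanishes on no interval.

Suppose that $\phi$ had $K+1$ distinct zeros. Then $\phi'$ would take both signs between consecutive zeros, and so have at least $K$ sign changes. By Rolle's theorem, $\phi^{(q)}$ would have at least $K-q+1$, contradicting $Z^-(b)=K-q$. □

### Proof of Lemma 2

Write $\tau=\tau^*$ and $\phi=\phi_{K+1}$. Since $K\ge q$, $J$ is an inner product on $\mathcal H_0=\{v\in\mathcal H:v|_\tau=0\}$.

For $t\notin\tau$, let $s_t\in S(\tau\cup\{t\})$ vanish on $\tau$ and equal one at $t$. By (2), $J(s_t,v)=J(s_t)v(t)$ for $v\in\mathcal H_0$. Hence the reproducing kernel of $\mathcal H_0$ is $E(\cdot,t)=s_t/J(s_t)$, with $E(\cdot,t)=0$ for $t\in\tau$.

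We claim that all design points $x,t$ satisfy

$$\phi(x)\phi(t)E(x,t)\ge0. \tag{12}$$

If not, then $x\ne t$ and both lie outside $\tau$. By Lemma 1, $s_t(x)$ is negative if an even number of knots lies between $x$ and $t$, and positive otherwise. We can therefore assign alternating signs to the $K+2$ ordered points of $\tau\cup\{x,t\}$ so that they agree with $s_t$ at $x$ and $t$.

Let $u\in S(\tau)$ interpolate these signs on $\tau$. For small $\eta>0$, the spline $s_t+\eta u$ has at least $K+1$ sign changes, so its $q$th derivative has at least $K+1-q$. But that derivative is a combination of $K+1-q$ B-splines and has at most $K-q$ sign changes. This proves (12).

Since $\phi\in\mathcal H_0$, (5) gives $\phi(t)=J\{\phi,E(\cdot,t)\}=\kappa^{-1}\langle\phi,E(\cdot,t)\rangle$. With (12), this becomes

$$\sum_iw_i|E(x_i,x_j)|\,|\phi(x_i)|=\kappa|\phi(x_j)|.$$

Only design points outside $\tau$ contribute to the next sums, and $\phi$ is nonzero at those points. The inequality between arithmetic and geometric means and the symmetry of $E$ give, for $z\in\mathbb R^N$,

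$$\sum_{i,j}w_iw_jE(x_i,x_j)z_iz_j\le\sum_{i,j}w_iw_j|E(x_i,x_j)|\frac{|\phi(x_i)|}{|\phi(x_j)|}z_j^2\le\kappa\|z\|^2.$$

For $v\in\mathcal H_0$, put $a=\sum_iw_iv(x_i)E(\cdot,x_i)$. The last display says that $J(a)\le\kappa\|v\|^2$. Hence $\|v\|^4=J(a,v)^2\le\kappa\|v\|^2J(v)$. □

### Proof of Lemma 3

Write the solution of (3) as $s=s_0+\sum_l\beta_l\psi_l$ with $s_0\in\mathcal P$, and let $r=y-s$. The normal equations are $r\perp\mathcal P$ and $\lambda\beta_l=\langle r,\psi_l\rangle$. Thus

$$Qs=C_\tau r/\lambda. \tag{13}$$

Therefore $Qy=r+C_\tau r/\lambda$, which proves (6).

For $z\in\mathcal P^\perp$,

$$\langle C_\tau z,z\rangle=\max_{s\in S(\tau)}\{2\langle z,s\rangle-J(s)\},\qquad \langle Cz,z\rangle=\max_{v\in\mathcal H}\{2\langle z,v\rangle-J(v)\},$$

where the second identity uses (5). By (2), $\mathcal H$ is the $J$-orthogonal direct sum of $S(\tau^*)$ and $\mathcal H_0$. Hence

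$$\langle(C-C_{\tau^*})z,z\rangle=\sup_{v\in\mathcal H_0}\{2\langle z,v\rangle-J(v)\}. \tag{14}$$

This is nonnegative. By Lemma 2, it is at most $\sup_{a\ge0}(2a\|z\|-a^2/\kappa)=\kappa\|z\|^2$. □

All lower bounds on the risk come from the next lemma.

**Lemma 4** *Let the fitted values of $\widetilde f$ lie in a nonrandom linear space $U$. Suppose that $z\in\mathcal H$ satisfies $\|z\|=1$, $z\perp U$ and $J(z)\le\nu$, where $\nu>0$. Then $\rho(\widetilde f,\lambda)\ge\{1+1/(\lambda\nu)\}^2$.*

### Proof of Lemma 4

Since $z\perp U$, we have $\mathrm R(\widetilde f,f)\ge\langle f,z\rangle^2$ for all $f$. The smoothing spline is unbiased on $\mathcal P$, and its variance does not depend on $f$. So $\rho=\infty$ unless $z\perp\mathcal P$.

If $z\perp\mathcal P$, take $f=a(z+Cz/\lambda)$. By (6), the smoothing spline has squared bias $a^2$. Letting $a\to\infty$ gives $\rho\ge(1+\langle Cz,z\rangle/\lambda)^2$. Finally, (5) and the Cauchy-Schwarz inequality give $1\le\langle Cz,z\rangle J(z)$. □

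### Proof of Theorem 1

A self-adjoint linear smoother $H$ has risk $\|(I-H)f\|^2+\sigma^2N^{-1}\operatorname{tr}H^2$. We compare the two terms separately, as in Bach (2013).

Let $\tau=\tau^*$ and $0<\lambda'\le\lambda$. By (6), $I-H_{\lambda',\tau}=T(I-H_\lambda)$, where on $\mathcal P^\perp$

$$T=\frac{\lambda'}{\lambda}(\lambda'+C_\tau)^{-1}(\lambda+C)=\frac{\lambda'}{\lambda}\Big\{I+(\lambda'+C_\tau)^{-1}(\lambda-\lambda'+C-C_\tau)\Big\}. \tag{15}$$

Lemma 3 yields

$$\|T\|\le\frac{\lambda'}{\lambda}+\frac{\lambda-\lambda'+\kappa}{\lambda}=1+\frac\kappa\lambda,$$

which bounds the ratio of the norms of the biases.

Since $C_\tau\le C$, we have $0\le H_{\lambda',\tau}\le H_{\lambda'}$. Also, $H_{\lambda',\tau}$ has rank at most $K$. The function $\mu\mapsto(1+\lambda\mu)/(1+\lambda'\mu)$ is nondecreasing, so comparison of eigenvalues gives

$$\operatorname{tr}H_{\lambda',\tau}^2\le\sum_{j\le K}(1+\lambda'\mu_j)^{-2}\le\left(\frac{1+\lambda\mu_K}{1+\lambda'\mu_K}\right)^2\operatorname{tr}H_\lambda^2.$$

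As $\lambda'\to0$, (6) shows that $H_{\lambda',\tau}$ tends to the projector $H_{0,\tau}$. Hence, for all $0\le\lambda'\le\lambda$,

$$\rho(\widehat f_{\lambda',\tau},\lambda)\le\max\left\{1+\frac\kappa\lambda,\ \frac{1+\lambda\mu_K}{1+\lambda'\mu_K}\right\}^2. \tag{16}$$

Since $\mu_K\le1/\kappa$, the second entry is at most $(\kappa+\lambda)/(\kappa+\lambda')$. For $\lambda'\ge\lambda-\kappa$ this does not exceed the first entry, which proves the upper bound.

If $\dim U\le K$, the span of $\phi_1,\dots,\phi_{K+1}$ contains a unit vector $z\perp U$, and $J(z)\le\mu_{K+1}$. Lemma 4 gives the matching lower bound. It applies in particular to $\widehat f_{\lambda',\tau}$. □

### Proof of Corollary 1

If $\dim U=K<K_\varepsilon$, the vector $z$ just constructed has $J(z)<1/(\lambda\varepsilon)$. Lemma 4 then gives $\rho>(1+\varepsilon)^2$.

If $K_\varepsilon<N$, Theorem 1 gives $\rho\le(1+\varepsilon)^2$ with $K_\varepsilon$ knots. If $K_\varepsilon=N$, the estimator is the smoothing spline itself. Each $j\le K_\varepsilon$ contributes more than $1/(1+1/\varepsilon)$ to $\mathrm{df}(\lambda)$, which gives the bound on $K_\varepsilon$.

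For $\varepsilon=1$, $K=K_1<N$ and $\lambda'=0$, both entries in (16) are at most two. If $K_1=N$, the regression spline is unbiased and $N\le4\operatorname{tr}H_\lambda^2$. □

### Proof of Theorem 2

Let $\tau=\tau^*$. For $\lambda'=\lambda$, (15) gives $H_\lambda-H_{\lambda,\tau}=(T-I)(I-H_\lambda)$ with $\|T-I\|\le\kappa/\lambda$. This is (8).

Suppose that $\Psi\circ\Phi$ satisfies (8) with constant $c$. By the Borsuk-Ulam theorem, some unit vector $y$ in the span of $\phi_1,\dots,\phi_{K+1}$ has $\Phi(y)=\Phi(-y)$. Applying the assumed bound at $y$ and $-y$ gives

$$0<\|H_\lambda y\|\le c\|y-H_\lambda y\|\le c\lambda\mu_{K+1}\|H_\lambda y\|.$$

Thus $c\ge1/(\lambda\mu_{K+1})$.

Finally, $C\le C_\tau+\kappa$ implies

$$I-H_\lambda\ge\lambda(\lambda+\kappa+C_\tau)^{-1}Q\ge\frac{\lambda}{\lambda+\kappa}(I-H_{\lambda,\tau}).$$

Therefore $0\le H_\lambda-H_{\lambda,\tau}\le\{\kappa/(\lambda+\kappa)\}I$. The number $\kappa/(\lambda+\kappa)$ is the $(K+1)$th largest eigenvalue of $H_\lambda$, so (9) follows from the Eckart-Young theorem. □

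### Proof of Theorem 3

Put $D(v)=J(v)-\mu_{K+1}\|v\|^2$. Since $\mu_K<\mu_{K+1}$, this form is negative definite on $V=\operatorname{span}(\phi_1,\dots,\phi_K)$. By Lemma 2, it is nonnegative on functions that vanish on $\tau^*$.

Let $B$ contain $r$ points of $\tau^*$ and $m$ of the knots $t_j$. Let $V_B$ consist of the $v\in V$ that vanish on $\tau^*\setminus B$ and whose derivatives of orders $0,\dots,q-1$ vanish at the finite endpoints of $B$. Then $\dim V_B\ge r-2q$.

For $v\in V_B$, both $v1_B$ and $v1_{B^c}$ belong to $\mathcal H$, and the latter vanishes on all of $\tau^*$. Thus, for $v\ne0$,

$$D(v1_B)=D(v)-D(v1_{B^c})<0. \tag{17}$$

The restriction to $B$ of the spline space of $\widetilde f$ has dimension at most $m+p+1$. If $r-2q>m+p+1$, there is a nonzero $v\in V_B$ for which $z=v1_B$ is orthogonal to that spline space. By (17), $\|z\|>0$ and $J(z)<\mu_{K+1}\|z\|^2$. Lemma 4 then contradicts (10). Hence $m\ge r-(p+2q+1)$.

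A half-line has only one finite endpoint, so there the constant is $p+q+1$. If $L=K$ and $x$ belongs to neither knot set, apply this to $(-\infty,x)$ and $(x,\infty)$ to obtain the last assertion. The remaining $x$ follow by left continuity. □

### Proof of Theorem 4

Regard $W_2^q[0,1]$ as a subspace of $\mathcal H$ by continuing each function with its Taylor polynomials of degree $q-1$. Put $\|v\|_g^2=\int_0^1v^2g$.

Partition $[0,1]$ into $K$ intervals $B$ of equal length. Integration by parts on each of them gives

$$\Big|\int_Bv^2\,dF_N-\int_Bv^2g\Big|\le\frac{\delta_N}{K}\Big\{\sup_Bv^2+\int_B|(v^2)'|\Big\}\le\delta_N\int_B\big(v^2+4K^{-1}|vv'|\big).$$

Sum over $B$ and use the interpolation inequality $K^{-2}\int_0^1(v')^2\le c_q\{\int_0^1v^2+K^{-2q}J(v)\}$. For a constant $c$ depending only on $q$ and $g$, this yields

$$\big|\|v\|^2-\|v\|_g^2\big|\le c\,\delta_N\{\|v\|_g^2+K^{-2q}J(v)\}. \tag{18}$$

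We use Weyl's law in the following form (Birman and Solomyak, 1980). For an interval $B\subset[0,1]$, consider the subspaces of $W_2^q(B)$ on which $\int_B\{(v^{(q)})^2-\nu gv^2\}$ is negative definite. Their largest dimension is

$$\{1+o(1)\}\,\pi^{-1}\nu^{1/(2q)}\int_Bg^{1/(2q)},\qquad\nu\to\infty. \tag{19}$$

The same holds if $v,\dots,v^{(q-1)}$ are required to vanish at the endpoints of $B$.

For $\nu$ of exact order $K^{2q}$, (18) places the form $J(v)-\nu\|v\|^2$ between two forms of the type $\{1+o(1)\}J(v)-\{1+o(1)\}\nu\|v\|_g^2$. By (5), $\#\{j:\mu_j<\nu\}$ is the largest dimension of a subspace on which $J(v)-\nu\|v\|^2$ is negative definite. Hence, for every $a>0$,

$$K^{-1}\#\{j:\mu_j<(aK)^{2q}\}\to a\gamma/\pi.$$

This proves the formula for $\mu_{K+1}$.

Now fix an open interval $B\subset[0,1]$. By (18) and (19), $D$ is negative definite on a space of functions that vanish outside $B$ and whose dimension is $\{1+o(1)\}K\gamma^{-1}\int_Bg^{1/(2q)}$. By Lemma 2, evaluation on $\tau^*\cap B$ is injective on this space. Therefore

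$$\liminf_{N\to\infty}K^{-1}\#(\tau^*\cap B)\ge\gamma^{-1}\int_Bg^{1/(2q)}. \tag{20}$$

There are $K$ knots in total, so applying (20) to $(0,x)$ and $(x,1)$ completes the proof of (a).

In (b), the number of knots in $B$ is $L_N\{\int_Bh+o(1)\}$. Theorem 3 and (20) give

$$\liminf_{N\to\infty}\frac{L_N}{K}\ge\frac{\int_Bg^{1/(2q)}}{\gamma\int_Bh}.$$

Let $B$ shrink to a maximizer of $g^{1/(2q)}/h$. □

### Proof of Corollary 2

Now $\mathcal P$ consists of the constants. The periodic Green function of the penalty has Fourier coefficients $(2\pi k)^{-2q}$, $k\ne0$. Hence the discrete sine and cosine of frequency $0<j<N/2$ are Demmler-Reinsch vectors, with reciprocal eigenvalue $\sum_l\{2\pi(j+lN)\}^{-2q}$. The same formula holds for the cosine of frequency $N/2$.

This sum is convex in $j$ and symmetric about $N/2$, so it decreases on $(0,N/2]$. Thus $\mu_{K+1}$ belongs to frequency $K/2$, and

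$$\kappa=(\pi K)^{-2q}\sum_l(1+2lM)^{-2q}.$$

Choose $\phi_{K+1}$ with values proportional to $\sin(\pi Kx_i)$. Among the design points it vanishes exactly at the knots $j/K$, and its signs alternate between knot intervals.

By Rolle's theorem, a periodic spline with $K+1$ knots has at most $K+1$ cyclic sign changes. Since $K$ is even, a violation of (12) would produce $K+2$ of them by the same perturbation as before. So (12) holds. The rest of the proof of Lemma 2 and the proofs of Lemmas 3 and 4 and Theorem 1 apply, with the sum defining $C$ taken over the positive eigenvalues. □

### Proof of Corollary 3

Repeat the proof of Lemma 3 with $\mathcal P$ replaced by the additive polynomials, $J$ by $\sum_l\lambda_lJ(v_l)$, and $\lambda$ by one. The supremum in (14) splits into $d$ terms. By Lemma 2, the $l$th term lies between $0$ and $\|z\|^2/(\lambda_l\mu^{(l)})$. Hence

$$0\le C-C_\tau\le\sum_l(\lambda_l\mu^{(l)})^{-1}I.$$

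Formula (15) with $\lambda'=\lambda=1$ gives the bound for the bias. The smoother matrices satisfy $0\le H_\tau\le H$, so the variance does not increase. □

### Proof of Corollary 4

Let $s$ and $s^*$ be the two fits, and put $e=r^*-r$. The normal equations again give $r,r^*\perp\mathcal P$ and (13). The assumption on $\ell_i$ gives $e_i^2\le e_i\{s(x_i)-s^*(x_i)\}$. By Lemma 3,

$$\lambda\|e\|^2\le\lambda\langle e,s-s^*\rangle=\langle e,(C-C_{\tau^*})r\rangle-\langle e,C_{\tau^*}e\rangle\le\kappa\|e\|\,\|r\|.\qquad\square$$
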